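# A SHORT PROOF OF FAN'S OPTIMAL RATES OF CONVERGENCE FOR NONPARAMETRIC DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

A Hölder density, or one of its derivatives, is to be estimated at a point from observations contaminated by an independent error whose characteristic function is known and has no zeros. Fan (1991) showed that the optimal rate is logarithmic for supersmooth errors satisfying a tail condition, and polynomial for ordinary smooth errors satisfying a condition on the derivatives of the characteristic function. We give a short, self-contained proof in which one explicit pair of densities yields all the lower bounds. The most laborious step, the $\chi^2$ estimate for supersmooth errors, is reduced to one line. That line needs no truncation, no tail estimate for convolutions and no derivative of the characteristic function. It also weakens Fan's tail condition to the existence of a moment of some positive order.

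*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Deconvolution, minimax lower bound, $\chi^2$-distance, kernel estimator, supersmooth error, ordinary smooth error.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ has an unknown density $f$, and $\varepsilon$ is independent of $X$ with a known characteristic function $\phi_\varepsilon$. Fix an integer $m\ge0$ and constants $0\le\alpha<1$ and $B>0$, and put $k=m+\alpha$. The density is assumed to lie in

$$\mathcal C=\{f\text{ a density}:[f]\le B\},\qquad [f]=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha}. \tag{1.2}$$

The quantity to be estimated is $f^{(l)}(x_0)$, where $f^{(-1)}$ stands for the distribution function $F$.

The error is *supersmooth* of order $\beta>0$ if, for large $|t|$,

$$d_0|t|^{\beta_0}e^{-|t|^\beta/\gamma}\le|\phi_\varepsilon(t)|\le d_1|t|^{\beta_1}e^{-|t|^\beta/\gamma}, \tag{1.3}$$

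and *ordinary smooth* of order $\beta>0$ if, for large $|t|$,

$$d_0|t|^{-\beta}\le|\phi_\varepsilon(t)|\le d_1|t|^{-\beta}. \tag{1.4}$$

Here $d_0,d_1,\gamma$ are positive and $\beta_0,\beta_1$ are real.

Following work of Carroll and Hall (1988), Stefanski and Carroll (1990) and Zhang (1990), Fan (1991) determined the optimal rates for both types. We prove his result in the following form. *Suppose that $\phi_\varepsilon$ has no zeros and that $0\le l<k$. Then the minimax root mean squared error for $f^{(l)}(x_0)$ over $\mathcal C$ has exact order*

$$
\begin{aligned}
&(\log n)^{-(k-l)/\beta}&&\text{under (1.3), if }E|\varepsilon|^p<\infty\text{ for some }p>0,\\
&n^{-(k-l)/(2k+2\beta+1)}&&\text{under (1.4), if }\phi_\varepsilon'(t)=O(|t|^{-\beta})\text{ as }|t|\to\infty,
\end{aligned}
$$

*and kernel estimators attain these orders.* Both side conditions follow from Fan's.

The difficulty lies in the lower bounds, where a $\chi^2$-distance between two convolutions must be estimated. We know of two methods for general error laws.

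The first perturbs a Cauchy density and applies Plancherel's identity with the weight $1+y^2$. Delaigle and Meister (2008) give a particularly short version. This method requires a derivative of $\phi_\varepsilon$, and derivative conditions also appear in the lower bounds of Butucea and Tsybakov (2008), Lounici and Nickl (2011) and Pensky (2017). It covers Fan's ordinary smooth theorem. It does not cover his supersmooth theorem, under whose hypotheses the weighted integral can be infinite (Remark 2).

The second method is Fan's own, later adapted by Dedecker and Michel (2013). It tunes the tails of both the base density and the perturbation to the error law, and proves a pointwise tail bound for the convolved perturbation. It then cuts the $\chi^2$ integral at an exponentially large level and balances the two pieces.

We show that all the steps of the second method can be dropped. The Cauchy pair of the first method has a bounded likelihood ratio, so the exponent 2 in the $\chi^2$-distance can be replaced by an arbitrarily small one. The supersmooth bound then follows at once; see (5.6). The other parts of the proof are known arguments, credited in Remark 1 and given here in full.

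Section 2 states the upper bounds and Section 3 the lower bounds. Theorems 1–6 are numbered as in Fan (1991) and include his results on distribution functions. Section 4 discusses sources and hypotheses, including two corrections to Fan's printed conditions. The proofs are in Section 5.

## 2. Kernel estimators

Write $\phi_u(t)=\int e^{itx}u(x)\,dx$. For a kernel $K$, a bandwidth $h$ and $l\ge0$, the deconvolution kernel estimator is

$$\hat f_n^{(l)}(x)=\frac1n\sum_{j=1}^nL(x-Y_j),\qquad L(x)=\frac1{2\pi}\int e^{-itx}(-it)^l\frac{\phi_K(ht)}{\phi_\varepsilon(t)}\,dt. \tag{2.1}$$

When the target is $f^{(l)}(x_0)$, with $-1\le l<k$, we assume the following.

- **(A1)** $\phi_K$ is real and even, and its derivatives of orders $0,\dots,m+2$ are bounded and integrable (up to order $m+3$ if $l=-1$).
- **(A2)** $\phi_K(t)=1+O(|t|^{k-l})$ as $t\to0$.
- **(A3)** $\phi_\varepsilon$ has no zeros.

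Every kernel condition in this section holds if $\phi_K$ is real, even, infinitely differentiable, supported in $[-1,1]$ and equal to 1 near the origin. We fix one such kernel and call it $K_0$.

**THEOREM 1.** *Let $0\le l<k$. Assume (A1)–(A3) and the left inequality in (1.3), and let $\phi_K$ vanish outside $[-1,1]$. With $h=(\tfrac\gamma4\log n)^{-1/\beta}$,*

$$\sup_{f\in\mathcal C}E_f\big(\hat f_n^{(l)}(x_0)-f^{(l)}(x_0)\big)^2=O\big((\log n)^{-2(k-l)/\beta}\big).$$

**THEOREM 2.** *Let $0\le l<k$. Assume (A1)–(A3) and the left inequality in (1.4), and let $|t|^{\beta+l}\phi_K(t)$ be integrable and square integrable. With $h=bn^{-1/(2k+2\beta+1)}$ for any fixed $b>0$,*

$$\sup_{f\in\mathcal C}E_f\big(\hat f_n^{(l)}(x_0)-f^{(l)}(x_0)\big)^2=O\big(n^{-2(k-l)/(2k+2\beta+1)}\big).$$

For the distribution function, fix $D>0$. Let $\mathcal C'$ consist of those $f\in\mathcal C$ with $F(-j)\le D(\log j)^{-(m+2)/\beta}$ for all integers $j\ge2$, and put

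$$\hat F_n(x_0)=\int_{-n^{1/3}}^{x_0}\hat f_n^{(0)}(x)\,dx.$$

**THEOREM 3.** *Assume (A1)–(A3) with $l=-1$ and the left inequality in (1.3), and let $\phi_K$ vanish outside $[-1,1]$. With $h$ as in Theorem 1,*

$$\sup_{f\in\mathcal C'}E_f\big(\hat F_n(x_0)-F(x_0)\big)^2=O\big((\log n)^{-2(k+1)/\beta}\big).$$

## 3. Lower bounds

Since $\mathcal C$ is invariant under translation, we may take $x_0=0$ in the lower bounds. Fix $-1\le l\le m$. Let $w(t)=(1-|t-2|)_+$ be the triangle on $[1,3]$, and define

$$H(x)=\int_1^3w(t)\cos\Big(tx-\frac{l\pi}2\Big)dt=\Big(\frac{\sin(x/2)}{x/2}\Big)^2\cos\Big(2x-\frac{l\pi}2\Big). \tag{3.1}$$

For every error law we use the pair

$$f_0(x)=\frac{s}{\pi(s^2+x^2)},\qquad f_1(x)=f_0(x)+c\,\delta^kH(x/\delta),\qquad0<\delta\le1, \tag{3.2}$$

where $s$ is a large constant and $c$ a small one. Let $g$ and $g+\Delta$ be the corresponding densities of $Y$, and let $P_j$ and $E_j$ refer to $f_j$. Put

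$$r=\frac\Delta g,\qquad \chi^2=\int\frac{\Delta^2}{g}=E_0\,r(Y)^2. \tag{3.3}$$

The two values of $f^{(l)}(0)$ differ by a multiple of $\delta^{k-l}$, and this gives a lower bound as soon as $\chi^2=O(1/n)$.

Three properties of the pair will be used: $|r|\le1$, $1/g(y)=O(1+y^2)$, and $\Delta$ contains only frequencies between $1/\delta$ and $3/\delta$. For supersmooth errors the last property makes $\|\Delta\|_\infty$ exponentially small. It is then enough to bound $\chi^2$ by any positive power of $\|\Delta\|_\infty$, because the power affects $\delta$ only through a constant factor.

**THEOREM 4.** *Let $0\le l\le m$. Assume the right inequality in (1.3), and that $E|\varepsilon|^p<\infty$ for some $p>0$. There is $d>0$ such that, for every $n\ge2$ and every estimator $\hat T_n$,*

$$\sup_{f\in\mathcal C}E_f\big(\hat T_n-f^{(l)}(x_0)\big)^2\ge d\,(\log n)^{-2(k-l)/\beta}.$$

In place of the moment condition, Fan assumes that for some $0<\alpha_0<1$ and $a>1+\alpha_0$,

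$$P\{|\varepsilon-x|\le|x|^{\alpha_0}\}=O\big(|x|^{-(a-\alpha_0)}\big),\qquad|x|\to\infty. \tag{3.4}$$

This gives $P\{|\varepsilon-j|\le1\}=O(|j|^{-(a-\alpha_0)})$ along the integers. Summing over $j$ shows that $E|\varepsilon|^p<\infty$ for $0<p<a-\alpha_0-1$. Theorem 4 therefore contains his result.

**THEOREM 5.** *Let $0\le l\le m$. Assume that $\phi_\varepsilon$ is differentiable for large $|t|$, with $|\phi_\varepsilon(t)|+|\phi_\varepsilon'(t)|=O(|t|^{-\beta})$ as $|t|\to\infty$. There is $d>0$ such that, for every $n\ge1$ and every estimator $\hat T_n$,*

$$\sup_{f\in\mathcal C}E_f\big(\hat T_n-f^{(l)}(x_0)\big)^2\ge d\,n^{-2(k-l)/(2k+2\beta+1)}.$$

**THEOREM 6.** *Under their respective assumptions on the error, Theorems 4 and 5 also hold for $l=-1$, that is, for estimating $F(x_0)$.*

Theorems 1, 2, 4 and 5 together give the result stated in the introduction. For example, the optimal rate is $(\log n)^{-(k-l)/2}$ for normal errors, $(\log n)^{-(k-l)}$ for Cauchy errors, and $n^{-(k-l)/(2k+5)}$ for double exponential errors.

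## 4. Discussion

**REMARK 1.** The scheme of a heavy-tailed base density with a rescaled band-limited perturbation is Fan's. The Cauchy base, a Fejér kernel times a cosine as the perturbation, the lower bound on $g$ and the Plancherel step (5.7) all occur in Delaigle and Meister (2008), for integrated loss. Our proof of Theorem 5 is the pointwise version of that argument. Lemma 5.3 is a form of the classical two-point method; see Tsybakov (2009), Chapter 2. The upper bounds use the standard calculation from Fan's Theorem 2, whose variance bound Butucea and Tsybakov (2008) also apply to supersmooth errors.

Inequality (5.6) has close relatives in work on upper bounds for mixture models. Nguyen (2013), Lemma 6, and Scricciolo (2012), Lemmas 7.7 and 7.8, control the $L_1$-distance between densities through their $L_2$ or uniform distance. Our contribution is the observation that an inequality of this kind proves Fan's supersmooth lower bound in full, with the pair already needed for the ordinary smooth case.

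**REMARK 2.** The Plancherel method alone does not give Fan's Theorem 4. Let $\varepsilon=Z+W$, where $Z$ is standard normal and $W$ is independent of $Z$ and integer valued. Take $P(W=0)=2/3$ and $P(W=j)$ proportional to $|j|^{-3/2}$ for $j\ne0$. Then $1/3\le|\phi_W|\le1$, so (1.3) and (A3) hold. The density of $\varepsilon$ is $O(|x|^{-3/2})$, so (3.4) holds with $a=3/2$ and $\alpha_0=1/4$.

However, $\sum j^2P(W=j)^2=\infty$. The periodic function $\phi_W$ therefore has no square integrable weak derivative on any interval longer than $2\pi$. By (5.5) below, $\int y^2\Delta(y)^2dy=\infty$ for all $\delta<1/\pi$.

The moment condition is also strictly weaker than (3.4). If instead $P(W=0)=2/3$ and $P(W=4^j)=2^{-j}/3$ for $j\ge1$, then (3.4) fails along $x=4^j$, while Theorem 4 applies with any $p<1/2$.

**REMARK 3.** Two printed conditions in Fan (1991) need correction. First, his (G3) reads $|t^{-\beta-j}\phi_\varepsilon^{(j)}(t)|\le d_j$, which $\varepsilon=0$ satisfies for every $\beta$. His proof uses $\phi_\varepsilon^{(j)}(t)=O(|t|^{-\beta-j})$ for $j=0,1,2$, and this implies the hypothesis of Theorem 5.

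Second, his kernel condition is $\phi_K(t)=1+O(|t|^m)$, with exponent $m+1$ for the distribution function. This implies our (A2) except when $\alpha>0$, $l\in\{0,-1\}$ and $\phi_K^{(m-l)}(0)\ne0$. In that case $\int u^{m-l}K(u)\,du\neq0$, and (5.1) shows that the bias has exact order $h^{m-l}$ whenever $f^{(m)}(x_0)\ne0$. The stated rate is then false. Thus Theorems 1–3 cover all of his kernels for which the conclusions hold.

## 5. Proofs

The letter $C$ denotes constants that do not depend on $n$, $h$, $\delta$, the argument $x$ or $y$, or $f\in\mathcal C$.

**LEMMA 5.1.** *Let $-1\le l<k$ and assume (A1) and (A2). For all $f\in\mathcal C$, $h>0$ and $x$,*

$$\Big|\int K(u)f^{(l)}(x-hu)\,du-f^{(l)}(x)\Big|\le Ch^{k-l}.$$

**PROOF.** By (A1), $|K(u)|\le C(1+|u|)^{-m-2}$, with exponent $-m-3$ if $l=-1$. Hence $\int|u|^{k-l}|K(u)|\,du<\infty$. By (A2), $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<k-l$. Taylor's formula gives

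$$\Big|f^{(l)}(x+v)-\sum_{0\le j<k-l}f^{(l+j)}(x)\frac{v^j}{j!}\Big|\le B|v|^{k-l}. \tag{5.1}$$

For $\alpha=0$ this uses $|f^{(m)}|\le B$. If that bound failed, $f^{(m)}$ would keep one sign and stay away from zero, and $f$ could not be integrable. Now put $v=-hu$ and integrate against $K$. $\square$

**PROOF OF THEOREMS 1 AND 2.** In both cases the integrand defining $L$ is integrable and square integrable. By Fubini's theorem and Fourier inversion,

$$E\hat f_n^{(l)}(x)=\frac{d^l}{dx^l}\int K(u)f(x-hu)\,du=\int K(u)f^{(l)}(x-hu)\,du. \tag{5.2}$$

Differentiation under the integral is allowed because $f^{(j)}(x)=O(1+|x|^k)$ for $0\le j\le m$. By Lemma 5.1, the bias is $O(h^{k-l})$.

The same lemma, with $K=K_0$, $l=0$ and $h=1$, gives $f\le\|K_0\|_\infty+C$. The density of $Y$ obeys the same bound. Hence, by Plancherel's identity,

$$\operatorname{var}\hat f_n^{(l)}(x_0)\le\frac Cn\int L^2,\qquad\int L^2=\frac1{2\pi}\int\frac{t^{2l}|\phi_K(ht)|^2}{|\phi_\varepsilon(t)|^2}\,dt. \tag{5.3}$$

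By (A3) and continuity, $1/\phi_\varepsilon$ is bounded on compact sets. In Theorem 1 we therefore have $1/|\phi_\varepsilon(t)|\le Ch^{-|\beta_0|}n^{1/4}$ for $|t|\le1/h$. So $\int L^2\le n^{1/2+o(1)}$, and the variance is negligible compared with $h^{2(k-l)}$.

In Theorem 2 we have $1/|\phi_\varepsilon(t)|\le C(1+|t|^\beta)$. So $\int L^2\le Ch^{-2l-2\beta-1}$, and the variance is $O(h^{2(k-l)})$. $\square$

**PROOF OF THEOREM 3.** Put $M=n^{1/3}$. Integrate (5.2), with $l=0$, from $-M$ to $x_0$, and apply Lemma 5.1 with $l=-1$ at both endpoints. This gives

$$E\hat F_n(x_0)=F(x_0)-F(-M)+O(h^{k+1}).$$

On $\mathcal C'$ we have $F(-M)\le F(-\lfloor M\rfloor)=O(h^{m+2})$, so the bias is $O(h^{k+1})$. By the Cauchy–Schwarz inequality and the bound on $\int L^2$ from Theorem 1, the variance is at most $n^{-1}(M+|x_0|)\int L^2\le n^{-1/6+o(1)}$. $\square$

The next two lemmas hold for every error law and every $-1\le l\le m$.

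**LEMMA 5.2.** *There are positive constants $s,c,c',\kappa$ such that, for all $0<\delta\le1$, the functions (3.2) belong to $\mathcal C$, satisfy $f_1^{(l)}(0)-f_0^{(l)}(0)=2c'\delta^{k-l}$, and have*

$$|\Delta(y)|\le g(y),\qquad g(y)\ge\frac\kappa{1+y^2}, \tag{5.4}$$

$$\phi_\Delta(t)=\pi c\,\delta^{k+1}(i\operatorname{sgn}t)^l\,w(\delta|t|)\,\phi_\varepsilon(t). \tag{5.5}$$

**PROOF.** The second formula in (3.1) gives $|H(x)|\le5/(1+x^2)$. The first shows that every derivative of $H$ is bounded, so that $[H]<\infty$. It also shows that $\phi_H(t)=\pi(i\operatorname{sgn}t)^lw(|t|)$, understood as zero near the origin. This yields $\int H=0$ and (5.5).

By scaling, $[f_0]$ is a finite multiple of $s^{-k-1}$, and $[\delta^kH(\cdot/\delta)]=[H]$. Choose $s$ so that $[f_0]\le B/2$. Then choose $c$ so that $c[H]\le B/2$ and $5c/(1+x^2)\le f_0(x)$ for all $x$. Since $\delta\le1$, we have $|f_1-f_0|\le f_0$. Thus $f_0,f_1\in\mathcal C$, and convolution with the law of $\varepsilon$ gives $|\Delta|\le g$.

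From $(y-\varepsilon)^2\le(1+y^2)(1+\varepsilon^2)$ we obtain

$$g(y)=Ef_0(y-\varepsilon)\ge\frac1{1+y^2}\,E\frac{s}{\pi(s^2+1+\varepsilon^2)},$$

which completes (5.4).

Finally, $H^{(l)}(x)=\int_1^3t^lw(t)\cos(tx)\,dt$. For $l=-1$ this is the primitive of $H$ that vanishes at $-\infty$, by the Riemann–Lebesgue lemma. Hence $H^{(l)}(0)>0$, and we take $c'=cH^{(l)}(0)/2$. $\square$

**LEMMA 5.3.** *If $\chi^2\le A/n$, then every estimator satisfies*

$$\max_{j=0,1}E_j\big(\hat T_n-f_j^{(l)}(0)\big)^2\ge\Big(\frac{c'\delta^{k-l}}{1+e^{A/2}}\Big)^2.$$

**PROOF.** Since $E_0r(Y)=0$, the likelihood ratio $\Lambda=\prod_i(1+r(Y_i))$ satisfies $E_0\Lambda^2=(1+\chi^2)^n\le e^A$. The two events $S_j=\{|\hat T_n-f_j^{(l)}(0)|\ge c'\delta^{k-l}\}$ cover the sample space. With $q=\max_jP_j(S_j)$, the Cauchy–Schwarz inequality gives

$$1\le P_1(S_1)+E_0(\Lambda1_{S_0})\le(1+e^{A/2})\sqrt q.$$

Markov's inequality finishes the proof. $\square$

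**PROOF OF THEOREM 4.** Let $\theta=\min(p/2,1/4)$. A Cauchy variable has a finite moment of order $1/2$, so $E_0(1+Y^2)^\theta$ is finite. It does not depend on $\delta$. The two inequalities in (5.4), used in turn, give

$$\chi^2=E_0\,r(Y)^2\le E_0|r(Y)|^\theta\le\kappa^{-\theta}\,\|\Delta\|_\infty^\theta\,E_0(1+Y^2)^\theta. \tag{5.6}$$

By Fourier inversion, (5.5) and the right inequality in (1.3),

$$\|\Delta\|_\infty\le c\sup_{|t|\ge1/\delta}|\phi_\varepsilon(t)|\le C\exp\big(-\delta^{-\beta}/(2\gamma)\big).$$

Take $\delta^{-\beta}=1+(2\gamma/\theta)\log n$. Then $\chi^2\le C/n$, and Lemma 5.3 gives the result. $\square$

**PROOF OF THEOREM 5.** Choose $\delta_0\le1$ so that the assumed bound on $\phi_\varepsilon$ and $\phi_\varepsilon'$ holds for $|t|\ge1/\delta_0$, and let $\delta\le\delta_0$. By (5.5), $\phi_\Delta$ is Lipschitz, vanishes outside a set of length $4/\delta$, and satisfies $|\phi_\Delta|+|\phi_\Delta'|\le C\delta^{k+1+\beta}$ almost everywhere. By (5.4) and Plancherel's identity,

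$$\chi^2\le\frac1\kappa\int(1+y^2)\Delta(y)^2dy=\frac1{2\pi\kappa}\int\big(|\phi_\Delta|^2+|\phi_\Delta'|^2\big)\le C\delta^{2k+2\beta+1}. \tag{5.7}$$

Take $\delta=\delta_0n^{-1/(2k+2\beta+1)}$ and apply Lemma 5.3. $\square$

**PROOF OF THEOREM 6.** Lemmas 5.2 and 5.3 include $l=-1$, so the last two proofs apply without change. $\square$

## REFERENCES

BUTUCEA, C. and TSYBAKOV, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* **52** 24–39 and 237–249. arXiv:math/0409471.

CARROLL, R. J. and HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

DEDECKER, J. and MICHEL, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* **122** 278–291.

DELAIGLE, A. and MEISTER, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* **14** 562–579.

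FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

LOUNICI, K. and NICKL, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.* **39** 201–231.

NGUYEN, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* **41** 370–400.

PENSKY, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* **45** 1516–1541. arXiv:1411.1660.

SCRICCIOLO, C. (2012). Adaptive Bayesian density estimation using Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. arXiv:1210.8094.

STEFANSKI, L. A. and CARROLL, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21** 169–184.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

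ZHANG, C.-H. (1990). Fourier methods for estimating mixing densities and distributions. *Ann. Statist.* **18** 806–831.
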